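# Ranking Is as Hard as Estimating: A Tight Bound for High-Confidence Segment Search by Inner Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Radar accelerates long-context decoding by embedding each segment of keys in $\mathbb R^n$ and ranking the segments by inner products with an embedded query. Its analysis calls for $n$ of order $e^{2\beta}$, where $\beta$ bounds the attention logits. Since only the order of the scores matters, trained or nonlinear embeddings might need far fewer dimensions. In this work, we show that in the worst case they do not.

Consider arbitrary embeddings, computed from the query alone and from a segment's keys alone. Require that, with probability $1-\delta$, they correctly order any two segments whose average unnormalized weights are at least $1$ and differ by a factor of at least $1+\gamma\le2$. We prove that the optimal dimension is $e^{2\beta-O(\beta/\ln\beta)}\ln(1/\delta)/\gamma^2$. This holds for large $\beta$, for $10\beta\le\ln(1/\delta)\le\gamma^2e^\beta$, and for segment length and head dimension above explicit polynomial thresholds. The same task can be solved from $O(e^\beta\ln(2/\delta)/\gamma^2)$ sampled keys, so the squared factor is the price of scoring by an inner product. The main step, a reduction from element distinctness, shows that the scores cannot compress the scale of the attention mass.

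## 1 Introduction

Transformer decoding compares each new query with all earlier keys, so it slows down as the context grows. Segment-based methods reduce this cost. They keep a short embedding for each segment, score the embeddings, and attend only to the best segments.

Radar (Hao et al., 2025) is a method of this kind with a stated guarantee. It divides $t$ tokens into $c=\sqrt t$ segments and averages $n$ random features over each one. Let $\zeta$ bound the norms of queries and keys, let $d$ be the head dimension, and put $\beta=\zeta^2/\sqrt d$. The guarantee says that the top segment is found with probability $1-\delta$ if its lead in attention is at least

$$\frac{e^{\beta}}{c}\sqrt{\frac{8\ln(2(c-1)/\delta)}{n}}. \tag{1}$$

A lead of order $1/c$ therefore calls for about $e^{2\beta}$ features. The authors suggest training as a route to better results.

One line of work shows that unbiased random features have worst-case squared error of order $e^{2\beta}$ (Otsuka et al., 2026). This does not settle the question, because segment search needs no estimate of the attention mass. Any increasing transform of the mass gives the same ranking, and the transform may depend on the query. The embedding also need not be a sum over keys. For segments of bounded length, this freedom provably lowers the exponent (Proposition 6).

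Another line of work treats arbitrary summaries and finds a dependence of $e^{\beta+o(\beta)}$ (Liberty et al., 2026). These results leave a quadratic gap for segment search.

In this paper, we close the gap at high confidence. Suppose that the segment length and head dimension are at least suitable polynomials in $\beta$, and that the failure probability is $e^{-10\beta}$. Then every inner-product rule that resolves a factor of two in mass needs $e^{(2-o(1))\beta}$ dimensions. Theorem 3 also determines the dependence on the gap and on the confidence. Trigonometric features match the bound when the average weights are at least $1$. The results are asymptotic and concern worst-case inputs.

## 2 Methodology

Section 2.1 defines the model, Section 2.2 outlines the hard instances, and Section 2.3 states the guarantees.

### 2.1 Background

**Segment attention.** After rescaling, queries and keys lie in the unit ball of $\mathbb R^d$, and a key $k$ has weight $e^{\beta q^\top k}$. A *segment* $S$ is a list of $c$ keys. Its *mass* is

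$$M(q,S):=\frac1c\sum_{k\in S}e^{\beta q^\top k}.$$

In a context $S_1,\dots,S_c$, segment $l$ receives attention $a_l=M(q,S_l)/\sum_jM(q,S_j)$. The context is *normalized* for $q$ if its average mass is at least $1$. By Jensen's inequality, this holds for all $q$ when the keys have mean zero. Centering the keys leaves attention unchanged, though it can change the norm bound.

**Inner-product routers.** A *router* of dimension $n$ is a random pair of maps $(\phi,w)$ into $\mathbb R^n$, drawn independently of the input. It assigns the score

$$s(q,S):=\phi(q)^\top w(S).$$

We assume only joint measurability. The maps may be trained in advance, signed, biased or discontinuous, and $w$ may be any function of the whole segment. Radar is a router. So are mean pooling (Lu et al., 2025) and the min–max score of Quest (Tang et al., 2024), which pairs the positive and negative parts of $q$ with coordinatewise extremes.

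**Problem formulation.** We use two guarantees, each for inputs fixed before the router is drawn.

- A router is *$(g,\delta)$-reliable* if, on every normalized context with $a_1-\max_{l>1}a_l\ge g/c$, it gives $S_1$ the strictly largest score with probability at least $1-\delta$. This is the form of (1).
- A router is *$(\gamma,\delta)$-ordered* if $\Pr[s(q,S)>s(q,S')]\ge1-\delta$ whenever $M(q,S)\ge(1+\gamma)M(q,S')$ and $M(q,S')\ge1$.

We prove the lower bound for the second, weaker guarantee. Put $L:=\ln(1/\delta)$. Our parameter range is

$$0<\gamma\le1,\qquad 10\beta\le L\le\gamma^2e^\beta,\qquad c\ge\beta^8,\qquad d\ge\max\{\beta^6,\ 20\beta^2L/\gamma^2\}. \tag{2}$$

Whenever (2) is assumed, $\beta$ exceeds a sufficiently large absolute constant.

### 2.2 The proposed construction

**Score levels.** We first measure the scale on which a router reports mass. For a unit query $q$ and $0\le y\le\beta/\ln2$, take $c$ copies of the key $(y\ln2/\beta)q$. This segment has mass $2^y$. Denote its score by $\tau_y=\tau_y(q)$, and put

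$$\bar m:=\lfloor\beta/\ln2\rfloor-1,\qquad \Delta_m:=\tau_{m+1}-\tau_m,\qquad \theta:=1-36/\ln\beta.$$

Call $q$ *increasing* if $\Delta_m>0$ for all integers $1\le m<\bar m$. For an integer $3\le m<\bar m$, call $q$ *flat at $m$* if it is increasing and

$$\Delta_{m'}\le2^{\theta(m'-m)}\Delta_m\quad(m\le m'<\bar m),\qquad\quad \tau_m-\tau_{m-2}\le e^{2\beta}\Delta_m. \tag{3}$$

The first condition says that, above level $m$, the score grows no faster than the $\theta$-th power of the mass. The second is a mild bound on the two levels below.

**Collision segments.** For a string $x$, let $\kappa(x):=\#\{i<j:x_i=x_j\}$ count its collisions. We build queries and segments that jointly encode a string and have mass $2^{m-1}(1+\lambda\kappa(x))$. On a flat query, the rescaled score detects a collision while growing only as $\kappa^\theta$. The count $\kappa$ itself has degree two, but we show that such sublinear growth forces high degree, and hence high rank.

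**Near-identity matrices.** Without flat levels, the scores must span a range about $e^\beta$ times the spacing of the low levels. Nearly orthogonal queries then yield a score matrix close to the identity, whose rank is about $e^{2\beta}$.

### 2.3 Theoretical justifications

We begin by relating the two guarantees.

**Lemma 1.** *For $0<g\le1/2$ and $c\ge2$, a $(g,\delta)$-reliable router is $(2g,\delta)$-ordered.*

*Proof.* Let $\gamma=2g$, and let $S,S'$ be as in the definition of an ordered router. The context $(S,S',\dots,S')$ is normalized. Its lead is at least $a_1\gamma/(1+\gamma)\ge\gamma/(2c)$. ∎

The next lemma rules out compressed scores.

**Lemma 2.** *Assume (2), and take a $(\gamma,\delta)$-ordered router with $n+1\le e^{3\beta}$. Let $q$ be uniform on the unit sphere and independent of the router. For every integer $3\le m\le\bar m-\beta^{0.9}$, the probability that $q$ is flat at $m$ is at most $2e^{-\beta}$.*

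*Proof.* Appendix A gives the instances, and Appendix B proves the lemma. ∎

It leads to our main result.

**Theorem 3.** *Under (2), every $(\gamma,\delta)$-ordered router has*

$$n\ \ge\ \exp\!\Big(2\beta-\frac{75\beta}{\ln\beta}\Big)\,\frac{\ln(1/\delta)}{\gamma^2}.$$

*Proof.* See Appendix C. ∎

The matching upper bound is the standard one for trigonometric features (Rahimi and Recht, 2007; Peng et al., 2021).

**Proposition 4.** *For all $\beta,c,d$, there is a $(\gamma,\delta)$-ordered router with $n=2\lceil8e^{2\beta}L/\gamma^2\rceil$. There is also a $(g,\delta)$-reliable router with $n=2\lceil8e^{2\beta}\ln(c/\delta)/g^2\rceil$.*

*Proof.* Draw independent standard Gaussian vectors $\omega_1,\dots,\omega_p$. Define

$$\phi(x):=\frac{e^{\beta\|x\|^2/2}}{\sqrt p}\Big(\cos(\sqrt\beta\,\omega_i^\top x),\ \sin(\sqrt\beta\,\omega_i^\top x)\Big)_{i\le p},\qquad w(S):=\frac1c\sum_{k\in S}\phi(k).$$

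Then $s(q,S)-s(q,S')$ is an average of $p$ independent variables in $[-2e^\beta,2e^\beta]$ with mean $M(q,S)-M(q,S')$. If this mean is at least $\epsilon>0$, Hoeffding's inequality gives

$$\Pr[s(q,S)\le s(q,S')]\le\exp\big(-p\epsilon^2/(8e^{2\beta})\big). \tag{4}$$

For the first claim, take $\epsilon=\gamma$. For the second, normalization allows $\epsilon=g$, and we take a union bound over the competing segments. ∎

Consequently, if (2) holds with $\gamma=2g$ and $c\le1/\delta$, the optimal dimension of a $(g,\delta)$-reliable router is $e^{2\beta-O(\beta/\ln\beta)}L/g^2$. In this range, the threshold (1) is attainable on normalized contexts up to a constant. No router lowers it by more than a factor $e^{O(\beta/\ln\beta)}$.

**Remark.** We do not use Theorem 2 of Hao et al., which does not hold as printed for their positive features. Fix $\beta$ and $c$. Take $q=e_1$, one segment of copies of $e_1$, and other segments of copies of $e_2$. With probability at least $1/4$, the first score is at most $4e^\beta$ and $\omega_{1,1}\ge0$. The independent event $\omega_{1,2}>(\ln(4n)+2\beta)/\sqrt\beta$ then makes the other scores larger. The failure probability is thus at least $e^{-O(\ln^2n)}$, whereas (1) would give $e^{-\Omega(n)}$. Proposition 4 recovers the stated form by changing the features.

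## 3 In-depth analyses

**The effect of the inner product.** Other scoring rules achieve half the exponent.

**Proposition 5.** *Let $\gamma\le1$. Score each segment by the average weight of $\lceil32e^\beta\ln(2/\delta)/\gamma^2\rceil$ of its keys, sampled uniformly with replacement. This rule satisfies the $(\gamma,\delta)$-ordering guarantee.*

*Proof.* Let the masses be $\mu\ge(1+\gamma)\mu'$ with $\mu'\ge1$, and let $p$ be the sample size. We have $(1+\gamma/2)\mu'\le(1-\gamma/4)\mu$, and all weights lie in $[0,e^\beta]$. By the multiplicative Chernoff bounds, each estimate reaches its respective threshold with probability at most $\exp(-p\gamma^2/(32e^\beta))\le\delta/2$. ∎

For example, take $\gamma=1$, $\beta=b\ln t$ with $b>0$ fixed, $\delta=t^{-10b}$, $c=\sqrt t$ and $d=\lceil\beta^6\rceil$. A Radar-style decoder scans a dense table of $cn$ numbers at each step. Theorem 3 makes its size at least $t^{1/2+2b-o(1)}$, which exceeds the entire key cache when $b>1/4$. Sampling needs only $t^{1/2+b+o(1)}$ numbers, which is sublinear for every $b<1/2$.

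**The effect of the segment length.** Ranking is easier than estimating when segments are short.

**Proposition 6.** *For every $c$, there is a $(1,\delta)$-ordered router with $n=2\lceil50\,e^{2\beta-\beta/\log_2(2c)}L\rceil$.*

*Proof.* Let $\vartheta=1-1/(2\log_2(2c))$, and let $M_\vartheta$ be the mass computed with $\vartheta\beta$ in place of $\beta$. Subadditivity and concavity of $x^\vartheta$ give $c^{\vartheta-1}M^\vartheta\le M_\vartheta\le M^\vartheta$. If $M(q,S)\ge2M(q,S')\ge2$, then

$$M_\vartheta(q,S)-M_\vartheta(q,S')\ge c^{\vartheta-1}2^\vartheta-1=\sqrt2-1>0.4.$$

Apply (4) with $\vartheta\beta$ in place of $\beta$. ∎

Theorem 3 therefore needs $c$ to grow with $\beta$. Its second-order term also has the right order. For $c=\lceil\beta^8\rceil$, $d\ge\beta^6$ and $\delta=e^{-10\beta}$, the optimal dimension of a $(1,\delta)$-ordered router is

$$\exp\big(2\beta-\Theta(\beta/\ln\beta)\big).$$

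**Selecting more segments.** In the context used in Lemma 1, a failure means that the top segment scores no higher than *any* competitor. With ties counted as failures, the lower bound thus applies to top-$k$ selection for every $k<c$.

**Centered keys.** Every comparison in our proof involves only keys with $q^\top k\ge0$. For such $S$ and $S'$, the context $(S,S',-S,-S',0,\dots,0)$ is centered, and no added segment has more mass than $S'$. Hence the lower bound also holds for routers that must only find the top segment of a centered context when it leads by a factor $1+\gamma$.

## 4 Related work

**Random features for attention.** Radar uses the positive features of Choromanski et al. (2021). Otsuka et al. (2026) determine the minimax squared error of unbiased features, including the factor $e^{2\beta}$. Mahabadi et al. (2026) apply the rank theorem of Alon (2009) to features that approximate the Gaussian kernel. These results constrain numerical values, while ours constrains only an order. Opazo (2026) proves exponential rank bounds for nonnegative kernel attention by amplifying preferences along a chain and then extracting a near-identity matrix. Our last step has the same outline, but that argument relies on nonnegativity and on summation over tokens.

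**Attention summaries.** Liberty et al. (2026) give nearly optimal attention coresets, and Chen et al. (2026) study streaming space. Both allow nonlinear decoding. Theorem 3 and Proposition 5 show that restricting the decoder to an inner product squares the dependence on $e^\beta$ for segment ranking in the range (2).

**Single-vector embeddings.** The closest work in technique is by Jayaram (2026) and Jayaram et al. (2026). They use the pattern matrix method (Sherstov, 2011) to bound the dimension needed to approximate maximum inner products. Agarwal et al. (2026) obtain ranking lower bounds for multi-vector retrieval through sign-rank. We need the exact constant in the exponent, and must handle randomized routers with unknown, query-dependent score scales.

**Element distinctness.** Aaronson and Shi (2004) proved the $\Omega(N^{2/3})$ degree bound, and Bun and Thaler (2016) gave dual polynomials for it. Those bounds concern bounded approximants, whereas ours may grow as $\kappa^{1-o(1)}$. Our witness adapts the small-range interpolation idea of Zhandry (2012) to a Pólya urn. Its nodes, the squares together with $2$, come from Špalek (2008).

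## 5 Conclusion

In the high-confidence range (2), we determine the dimension needed to rank segments by an inner product, up to a factor $e^{O(\beta/\ln\beta)}$. No trained or nonlinear embedding improves the worst-case exponent of averaged trigonometric features. Scoring sampled keys halves that exponent.

## Reproducibility statement

This paper has no experiments. Apart from standard inequalities and linear algebra, the only result used without proof is Lemma 9.

## Appendix A: Complete construction

Set

$$N:=\lceil\beta^{7/4}\rceil,\qquad R:=\lceil\beta^4\rceil,\qquad D:=\lceil12\beta\rceil,\qquad K:=\binom N2,\qquad \Lambda:=K/D^3.$$

For large $\beta$, we have $\Lambda\ge\beta^{1/3}$, $R\ge D^3$, $K/R=o(1)$, $KR\le c$, $4NR+1\le d$ and $\theta\ge1/2$.

A *row* is an array $X\in\mathbb Z_R^{N\times4}$. A *column* is a pair $(\sigma,\xi)\in[4]^N\times\mathbb Z_R^N$. Together they determine a string $x\in\mathbb Z_R^N$ by

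$$x_i:=X_{i,\sigma_i}+\xi_i.$$

Fix an integer $3\le m\le\bar m-\beta^{0.9}$, and define

$$A:=1+\sqrt{32KR},\qquad \alpha:=\frac{KR}{c}\Big\lfloor\frac c{KR}\Big\rfloor\in[\tfrac12,1],\qquad B:=1+\frac{2\alpha(A-1)}R\in[1,2].$$

Choose $u$ so that $e^{\beta u}B=2^{m-1}$. Then $u\ge0$ and $(1-u)\beta\ge\beta^{0.9}\ln2$.

Take orthonormal vectors $e_0$ and $e_{i,\ell,v}$, for $i\in[N]$, $\ell\in[4]$ and $v\in\mathbb Z_R$. Row $X$ gives the unit query

$$q_X:=\sqrt u\,e_0+\sqrt{\frac{1-u}{4N}}\sum_{i,\ell}e_{i,\ell,X_{i,\ell}}.$$

For $i<j$ and $v\in\mathbb Z_R$, column $(\sigma,\xi)$ gives the key

$$k_{ijv}:=\sqrt u\,e_0+\frac{\ln A}{\beta}\sqrt{\frac{4N}{1-u}}\,\big(e_{i,\sigma_i,v-\xi_i}+e_{j,\sigma_j,v-\xi_j}\big).$$

This key lies in the unit ball because $\sqrt{8N}\ln A=O(\beta^{7/8}\ln\beta)$ is at most $(1-u)\beta$. The segment $S_{\sigma,\xi}$ contains $\lfloor c/(KR)\rfloor$ copies of each such key, padded to length $c$ with copies of $\sqrt u\,e_0$.

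The weight of $k_{ijv}$ is $e^{\beta u}A^{\mathbf 1[x_i=v]+\mathbf 1[x_j=v]}$, and

$$\sum_vA^{\mathbf 1[x_i=v]+\mathbf 1[x_j=v]}=R+2(A-1)+(A-1)^2\,\mathbf 1[x_i=x_j].$$

Therefore

$$M(q_X,S_{\sigma,\xi})=e^{\beta u}\big(B+32\alpha\kappa(x)\big)=2^{m-1}\big(1+\lambda\kappa(x)\big),\qquad \lambda:=32\alpha/B\in[8,32]. \tag{5}$$

## Appendix B: Essential lemmas

**Lemma 7.** *There is a function $\psi:\mathbb Z_R^N\to\mathbb R$ with the following properties.*

1. *$\sum_x|\psi(x)|\le3$.*
2. *$\sum_x\psi(x)f(x)=0$ for every $f$ that depends on at most $D$ coordinates.*
3. *If $f\le0$ where $\kappa=0$, and $1\le f\le160\kappa^\theta$ where $\kappa\ge1$, then $\sum_x\psi(x)f(x)\ge1/2$.*

*Proof.* For $z\ge0$, define the Pólya urn distribution

$$\mu_z(x):=\prod_{i=1}^N\frac{1/R+z\cdot\#\{j<i:x_j=x_i\}}{1+(i-1)z}.$$

It depends only on the multiplicities of the symbols, so it is exchangeable. The distribution $\mu_0$ is uniform.

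Let $\nu$ be obtained by choosing a uniform pair $i<j$ and then a uniform string with $x_i=x_j$. Thus $\nu(x)=R^{1-N}\kappa(x)/K$. Differentiating the product gives

$$\partial_z\mu_z(x)\big|_{z=0}=R^{-N}\big(R\kappa(x)-K\big)=K\big(\nu(x)-\mu_0(x)\big). \tag{6}$$

Let $f$ depend on at most $D$ coordinates. Put $P(z):=\mathbb E_{\mu_z}f$ and $\Pi(z):=\prod_{i=1}^{D-1}(1+iz)$. By exchangeability, $\Pi P$ is a polynomial of degree at most $D$. Hence

$$U(z):=\Pi(z)\,\frac{P(z)-P(0)}z$$

is a polynomial of degree at most $D-1$, with $U(0)=P'(0)$.

For any polynomial $V$ of degree at most $D-1$, the $2D$-th finite difference of $y\mapsto V(y^2)$ vanishes. This gives

$$V(0)=\sum_{j=1}^D\lambda_jV(j^2),\qquad \lambda_j:=2(-1)^{j-1}\binom{2D}{D-j}\Big/\binom{2D}D,$$

where

$$|\lambda_j|=2\prod_{i=1}^j\Big(1-\frac j{D+i}\Big)\le2e^{-j^2/(2D)}.$$

Apply this identity to the polynomial $V(y)=\big(U(y/D^3)-U(2/D^3)\big)/(1-y/2)$. We obtain

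$$U(0)=U(2/D^3)+\sum_{j=1}^D\frac{2\lambda_j}{2-j^2}\Big(U(j^2/D^3)-U(2/D^3)\Big).$$

Now $\sum_{j\ge1}1/|j^2-2|\le2$, and $\Pi(z)\le e^{zD^2/2}$. In particular, $\Pi(j^2/D^3)\le e^{j^2/(2D)}$ and $\Pi(2/D^3)\le2$. Substituting the definition of $U$ therefore yields

$$P'(0)=\sum_{z\in\mathcal Z}b_z\frac{P(z)-P(0)}z,\qquad \sum_{z\in\mathcal Z}|b_z|\le8+2\cdot9=26. \tag{7}$$

Here $\mathcal Z:=\{2/D^3\}\cup\{j^2/D^3:1\le j\le D\}$, and the coefficients $b_z$ do not depend on $f$.

Define

$$\psi:=\nu-\mu_0-\sum_{z\in\mathcal Z}\frac{b_z}{Kz}(\mu_z-\mu_0).$$

Property 2 follows from (6) and (7). Since $Kz\ge\Lambda$ on $\mathcal Z$, we have $\sum|\psi|\le2+52/\Lambda\le3$, which is Property 1.

For Property 3, note that $z\ge1/R$ on $\mathcal Z$, so

$$\mathbb E_{\mu_z}\kappa=K\,\frac{1/R+z}{1+z}\le2Kz.$$

Jensen's inequality gives $\mathbb E_{\mu_z}\kappa^\theta\le(2Kz)^\theta$. As $\kappa$ is an integer, we also have $\mathbb E_{\mu_0}\kappa^\theta\le\mathbb E_{\mu_0}\kappa=K/R$. Using $\Lambda\ge\beta^{1/3}$, we get

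$$\sum_x|\psi(x)-\nu(x)|\,\kappa(x)^\theta\le\frac{2K}R+52\Lambda^{\theta-1}\le\frac{2K}R+52e^{-12}\le\frac1{320}. \tag{8}$$

The distribution $\nu$ is supported on $\{\kappa\ge1\}$, so (8) shows that $\psi$ has a positive sum on this set. Its total sum is zero by Property 2. It is also constant on $\{\kappa=0\}$, because every $\mu_z$ is. Hence $\psi<0$ on $\{\kappa=0\}$. For $f$ as in Property 3, it follows that

$$\sum_x\psi(x) f(x)\ \ge\ \sum_{\kappa(x)\ge1}\psi(x) f(x)\ \ge\ \mathbb E_\nu f-\frac{160}{320}\ \ge\ \frac12.\qquad∎$$

Define the matrix $\Psi(X,(\sigma,\xi)):=R^N\psi(x)$. Expectations of matrices below are over a uniform row and an independent uniform column. The next lemma is the pattern matrix argument of Sherstov (2011), over the alphabet $\mathbb Z_R$.

**Lemma 8.** *If a real matrix $Y$ has rank at most $r$, then $|\mathbb E[\Psi Y]|\le3\cdot2^{-D}\sqrt r\,\max|Y|$.*

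*Proof.* Expand $R^N\psi=\sum_\chi\hat\psi(\chi)\chi$ in characters of $\mathbb Z_R^N$. By Lemma 7, $|\hat\psi(\chi)|\le3$, and $\hat\psi(\chi)=0$ unless $\chi$ involves more than $D$ coordinates.

Write $X_\sigma:=(X_{i,\sigma_i})_{i\le N}$. For any function $F(X)$, Parseval's identity in $\xi$ gives

$$\mathbb E_{\sigma,\xi}\big|\mathbb E_X[\Psi F]\big|^2=\mathbb E_\sigma\sum_\chi|\hat\psi(\chi)|^2\,\big|\mathbb E_X[F(X)\chi(X_\sigma)]\big|^2.$$

A character of $\mathbb Z_R^{N\times4}$ involving $j$ coordinates has the form $X\mapsto\chi(X_\sigma)$ for at most one $\chi$, and then for a $4^{-j}$ fraction of the choices of $\sigma$. By Parseval's identity in $X$, the right side is at most $9\cdot4^{-D}\,\mathbb EF^2$.

Thus $\Psi$ has operator norm at most $3\cdot2^{-D}$ with respect to the uniform measures. With respect to the same measures, the singular values of $Y$ sum to at most $\sqrt{r\,\mathbb EY^2}$. Multiplying the two bounds proves the claim. ∎

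**Lemma 9** (Alon, 2009, Theorem 1.1). *Let a real $T\times T$ matrix have unit diagonal and off-diagonal entries of magnitude at most $\epsilon$, where $1/(2\sqrt T)\le\epsilon<1/4$. Its rank is at least $c_0\ln T/(\epsilon^2\ln(1/\epsilon))$, for an absolute constant $c_0>0$.*

**Proof of Lemma 2.** Apply one Haar-random orthogonal map, independent of the router, to all vectors in Appendix A. Each $q_X$ is now uniform on the sphere, and (5) still holds. Let $F$ be the fraction of rows whose queries are flat at $m$. We must show that $\mathbb EF\le2e^{-\beta}$. Put $r:=n+1\le e^{3\beta}$ and $H:=e^{2\beta}$.

*Step 1: Bounding the scores.* Call a row–column pair *faulty* unless its score satisfies

$$\begin{aligned}\tau_{m-2}&<s(q_X,S_{\sigma,\xi})<\tau_m&&\text{if }\kappa(x)=0,\\ \tau_{m+1}&<s(q_X,S_{\sigma,\xi})<\tau_{m+j}&&\text{if }\kappa(x)\ge1,\text{ where }j:=\lceil\log_2(33\kappa(x))\rceil.\end{aligned}$$

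Here $j=O(\ln\beta)$, so $m+j\le\bar m$. By (5), each inequality compares two masses that are at least $1$ and differ by a factor of at least two. Each pair is therefore faulty with probability at most $2\delta$.

Now fix the router and the orthogonal map. On flat rows, define

$$Y:=\frac{s(q_X,S_{\sigma,\xi})-\tau_m(q_X)}{\Delta_m(q_X)}.$$

By (3), a non-faulty entry with $\kappa=0$ satisfies $-H\le Y\le0$. A non-faulty entry with $\kappa\ge1$ satisfies

$$1\le Y\le\frac{2^{\theta j}}{2^\theta-1}\le\frac{66\,\kappa^\theta}{\sqrt2-1}\le160\kappa^\theta\le H.$$

*Step 2: Bounding the faulty entries.* Faulty entries could be arbitrarily large, so we use the low rank to control them. Keep a column if it is faulty with at most an $e^{-4\beta}$ fraction of all rows.

Among the vectors $(w(S_{\sigma,\xi}),1)\in\mathbb R^r$ of kept columns, choose a maximum-volume basis of their span. By Cramer's rule, each of these vectors is a combination of the basis with coefficients in $[-1,1]$. Such a basis is known as a barycentric spanner (Awerbuch and Kleinberg, 2008).

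Keep a row if it is flat and is not faulty with any basis column. The fraction of kept rows is at least $F-re^{-4\beta}\ge F-e^{-\beta}$. On each flat row, $Y$ is linear in $(w(S_{\sigma,\xi}),1)$. Hence $|Y|\le rH$ whenever both the row and the column are kept.

*Step 3: Comparing two matrices.* Let $Y'$ equal $Y$ where both the row and the column are kept, and zero elsewhere. It has rank at most $r$, so Lemma 8 gives

$$|\mathbb E[\Psi Y']|\le3\cdot2^{-D}r^{3/2}H\le3e^{-1.8\beta}.$$

Let $Y^\circ$ be zero on rows that are not kept. On kept rows, let it equal $Y$ at non-faulty entries and $\min\{\kappa,1\}$ at faulty entries. For a fixed kept row and a fixed $\sigma$, the map $\xi\mapsto x$ is a bijection. Property 3 of Lemma 7 therefore applies, and

$$\mathbb E[\Psi Y^\circ]\ge(F-e^{-\beta})/2.$$

Entry by entry, we have

$$|Y^\circ-Y'|\le2rH\cdot\mathbf 1[\text{faulty}]+H\cdot\mathbf 1[\text{column not kept}].$$

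In every column, the average of $|\Psi|$ is at most $3$. By Markov's inequality, the fraction of columns not kept is at most $e^{4\beta}$ times the fraction of faulty pairs. Averaging over the router and the orthogonal map, and using $\delta\le e^{-10\beta}$, we obtain

$$\frac{\mathbb EF-e^{-\beta}}2\le3e^{-1.8\beta}+12rH\delta+6He^{4\beta}\delta\le3e^{-1.8\beta}+12e^{-5\beta}+6e^{-4\beta}.$$

Thus $\mathbb EF\le2e^{-\beta}$ for large $\beta$. ∎

## Appendix C: The proof of Theorem 3

By (2), we have $L/\gamma^2\le e^\beta$ and $\gamma\ge e^{-\beta/2}$. If $n+1>e^{3\beta}$, the theorem is immediate. We may therefore assume that Lemma 2 applies.

*Step 1: The scores have a large range.* Let $h:=\log_2(1+\gamma)$ and $J:=\lfloor1/h\rfloor$. Then $\gamma\le h\le\min\{1,3\gamma/2\}$ and $1/(3\gamma)\le J\le1/\gamma$. Divide $[3,6]$ into $J$ equal intervals, each of length at least $3h$.

Call a unit query *regular* if all of the following hold:

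- it is increasing;
- $\tau_y$ increases along the endpoints of these intervals;
- it is not flat at any $m\le\bar m-\beta^{0.9}$.

By the ordering guarantee and Lemma 2, a uniform query fails to be regular with probability at most $(\bar m+J)\delta+2\bar me^{-\beta}=o(1)$.

For a regular query, put $W:=\tau_6-\tau_3>0$ and $\Gamma:=\exp(\beta-37\beta/\ln\beta)$. We claim that

$$\text{(i)}\quad\tau_3-\tau_1\ge\Gamma W\qquad\text{or}\qquad\text{(ii)}\quad\tau_{\bar m}-\tau_6\ge\Gamma W.$$

Suppose that (i) fails. Choose $m$ to maximize $2^{-\theta m}\Delta_m$ over the integers $3\le m<\bar m$. Then $\Delta_{m'}\le2^{\theta(m'-m)}\Delta_m$ for every $m'$ in this range. In particular,

$$W\le3\cdot2^{\theta(5-m)}\Delta_m\le12\Delta_m, \tag{9}$$

and

$$\tau_m-\tau_{m-2}\le2\Delta_m+(\tau_3-\tau_1)\le(2+12e^\beta)\Delta_m\le e^{2\beta}\Delta_m.$$

So the query is flat at $m$, and regularity forces $m>\bar m-\beta^{0.9}$. Now (9) gives

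$$\tau_{\bar m}-\tau_6\ge\Delta_m\ge\tfrac13\,2^{\theta(m-5)}W\ge\tfrac13\,e^{\theta(\beta-\beta^{0.9})}W\ge\Gamma W.$$

This proves the claim.

*Step 2: Some interval has a small score range.* For a regular query, the increments of $\tau$ over the $J$ intervals are positive and sum to $W$. At least half of them are at most $2W/J\le6\gamma W$.

By averaging, we can fix one interval $[y,y']$ and one of the alternatives (i) and (ii) with the following property. With probability at least $(1-o(1))/4\ge1/5$, a uniform query is regular, satisfies that alternative, and has

$$\tau_{y'}-\tau_y\le6\gamma W.$$

Call such a query *useful*. The probability is over both the query and the router.

*Step 3: The test vectors.* Let $T:=\lceil\delta^{-1/3}\rceil$. There are unit vectors $p_1,\dots,p_T\perp e_0$ with $|p_i^\top p_j|\le\gamma/(3\beta)$ for $i\ne j$. Indeed, by Hoeffding's inequality and (2), normalized random sign vectors fail this condition with probability at most

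$$T^2\exp\big(-(d-1)\gamma^2/(18\beta^2)\big)<1.$$

Put $u:=(y+y')\ln2/(2\beta)$, and define

$$q_i:=\sqrt u\,e_0+\sqrt{1-u}\,p_i,\qquad k_j:=\begin{cases}\sqrt u\,e_0-\dfrac{u}{\sqrt{1-u}}\,p_j&\text{in case (i)},\\[2mm] q_j&\text{in case (ii)}.\end{cases}$$

The queries are unit vectors. The keys lie in the unit ball because $u\le1/2$. Let $S_j$ consist of $c$ copies of $k_j$.

For $i\ne j$, the value $\log_2M(q_i,S_j)$ is within $\gamma/(3\ln2)\le h/2$ of the midpoint of $[y,y']$. It therefore lies in the interval, at distance at least $h$ from both endpoints. The diagonal mass $M(q_i,S_i)$ equals $1$ in case (i), and equals $e^\beta\ge2^{\bar m+1}$ in case (ii).

Apply an independent Haar-random orthogonal map to all these vectors. Except with probability $2T^2\delta=o(1)$, the ordering guarantee gives, simultaneously for all $i\ne j$,

$$\tau_y(q_i)<s(q_i,S_j)<\tau_{y'}(q_i),\qquad \begin{cases}s(q_i,S_i)<\tau_1(q_i)&\text{in case (i)},\\ s(q_i,S_i)>\tau_{\bar m}(q_i)&\text{in case (ii)}.\end{cases} \tag{10}$$

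Each $q_i$ is uniform, so the expected fraction of useful queries is at least $1/5$. This fraction is thus at least $1/10$ with probability at least $1/10$. Fix an outcome in which (10) holds and $T'\ge T/10$ of the queries are useful.

*Step 4: The rank bound.* On the useful indices, define

$$Z_{ij}:=\frac{s(q_i,S_j)-\tau_y(q_i)}{s(q_i,S_i)-\tau_y(q_i)}.$$

By (10) and the fixed alternative, each denominator has magnitude at least $\Gamma W(q_i)$. Each off-diagonal numerator has magnitude at most $6\gamma W(q_i)$. Hence $Z$ has unit diagonal, rank at most $n+1$, and off-diagonal entries of magnitude at most $\epsilon:=6\gamma/\Gamma$.

We have $e^{-3\beta/2}\le\epsilon<1/4$ and $T'\ge e^{10\beta/3}/10$, so Lemma 9 applies. Since $\ln T'\ge L/4$, it gives

$$n+1\ \ge\ c_0\cdot\frac L4\cdot\frac{\Gamma^2}{36\gamma^2}\cdot\frac2{3\beta}\ =\ \frac{c_0}{216\,\beta}\exp\!\Big(2\beta-\frac{74\beta}{\ln\beta}\Big)\frac L{\gamma^2}.$$

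For large $\beta$, this implies $n\ge\exp(2\beta-75\beta/\ln\beta)\,L/\gamma^2$. ∎

## Appendix D: Discussion on future work

**Confidence and constants.** The proof uses $\delta\le e^{-10\beta}$ to control faulty entries, and we make no claim for constant $\delta$. The threshold on $\beta$ is very large, and we have not optimized the powers $\beta^6$ and $\beta^8$.

**Contexts without normalization.** The lower bound still applies to these contexts, since dropping the promise only strengthens the guarantee. However, masses can be as small as $e^{-\beta}$, and (4) then gives only $e^{4\beta}$. The optimal exponent in that setting remains open.

**Other routers.** We do not cover embeddings that depend on a segment's position or on the other segments. Our bound is on dimension, so it also leaves room for faster searches through sparse embeddings or an index over the segments.
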